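# On the Product Criterion for Stability of Multiagent Nonlinear Filtering and Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of filtering or learning agents is expected to stay close to the estimate that a central processor would produce. The main theorem of Talebi and Mandic asserts that it does so whenever the spectral radii of the network transition matrices, multiplied over a window, give a number below one. This article shows that the assertion cannot be proved as printed, since it fails for two agents tracking a scalar linear system. A corrected theorem is proved from one identity and one application of Minkowski's inequality. The printed criterion, with a uniform margin, is then recovered whenever the matrix inequality behind its original proof holds, for slowly varying systems, and for non-expansive dynamics with contractive updates.

**Keywords:** Multiagent systems, nonlinear filtering, distributed learning, mean square stability.

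## 1. Introduction

Classical estimation theory places all observations at one processor. In networked applications, each agent instead corrects its own estimate and averages the result with those of its neighbours [2]. Early analyses of distributed Kalman filters required enough information to be present within every neighbourhood [3]. Later work has considered information held only by the network as a whole, both in state-space filtering [4] and in adaptive filtering [5].

Talebi and Mandic [1] address the nonlinear problem through the discrepancy between distributed and centralised estimates. Their main result, [1, Theorem 3], is referred to here as the *product criterion*. Its proof expands the network-wide error and then bounds the one-step growth of its squared norm by a spectral radius. That bound is invalid in general, and the criterion itself is shown below to be false. This article therefore proves a corrected theorem, together with the printed conclusion in three settings. No other proof or correction of the criterion is known to the author.

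The tools are classical. That uniform decay yields a bounded response to bounded forcing belongs to the stability theory of Perron and Li [6], and iteration over a window is also used in [1]. The slow variation principle in discrete time is due to Desoer [7]; see [8] for averaged eigenvalue conditions and [9] for quantitative estimates. The argument for non-expansive dynamics adapts the equality-case reasoning used for paracontracting matrices [10]. Destabilisation by switching is also well known [11]. None of these results, and no result of [1], is invoked in the proofs.

***Nomenclature***:

| Symbol | Meaning |
|---|---|
| $\mathcal N$ | finite set of agents |
| $\lVert\cdot\rVert$ | Euclidean norm and its induced matrix norm |
| $\lVert\cdot\rVert_*$ | any fixed vector norm and its induced matrix norm |
| $\mathsf E\{\cdot\}$, $\mathsf p\{\cdot\}$ | expectation, spectral radius |
| $\mathsf{col}\{\cdot\}$, $\mathsf{diag}\{\cdot\}$ | block column, block diagonal, over $i\in\mathcal N$ |
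| $\otimes$ | Kronecker product |

A random sequence $\mathbf z_n$ is called *bounded* if $\sup_n\mathsf E\{\|\mathbf z_n\|^2\}<\infty$. Conditions on random matrices hold almost surely, with deterministic constants and starting times.

### 1.1 Problem Formulation

The model and Assumptions 1–4 are those of [1]. The state and the observation of agent $i$ obey

$$
\mathbf x_{n+1}=\mathrm f(\mathbf x_n,\mathbf v_n),\qquad \mathbf y_{i,n}=\mathrm h_i(\mathbf x_n)+\mathbf w_{i,n},
$$

and $\mathrm f(\mathbf x)$ abbreviates $\mathrm f(\mathbf x,\mathbf 0)$.

**Assumption 1:** The noises $\mathbf v_n$ and $\mathbf w_{i,n}$ are mutually uncorrelated, zero-mean, white, and Gaussian, with fixed covariances.

The benchmark is the centralised filter

$$
\hat{\mathbf x}_{n+1}=\mathrm f(\hat{\mathbf x}_n)+\mathbf G_{n+1}\mathbf e_{n+1},\qquad
\mathbf e_{i,n+1}=\mathbf y_{i,n+1}-\mathrm h_i(\mathrm f(\hat{\mathbf x}_n)), \tag{1}
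$$

where $\mathbf e_n=\mathsf{col}\{\mathbf e_{i,n}\}$.

**Assumption 2:** The error $\boldsymbol\epsilon_n=\mathbf x_n-\hat{\mathbf x}_n$ satisfies $\mathsf E\{\|\boldsymbol\epsilon_n\|^2\}\le\eta\|\boldsymbol\epsilon_1\|^2\rho^n+\nu$ for some $\eta,\nu>0$ and $\rho\in(0,1)$.

### 1.2 From Centralised to Distributed Learning

Agent $i$ makes a local correction and then fuses the results of its neighbours:

$$
\boldsymbol\phi_{i,n+1}=\mathrm f(\hat{\mathbf x}_{i,n})+\mathbf K_{i,n+1}\big(\mathbf y_{i,n+1}-\mathrm h_i(\mathrm f(\hat{\mathbf x}_{i,n}))\big), \tag{2a}
$$

$$
\hat{\mathbf x}_{i,n+1}=\sum_{j}c_{i,j}\boldsymbol\phi_{j,n+1}. \tag{2b}
$$

The fusion rule displayed in [1] has a sign misprint; (2b) is the rule used in its derivations.

**Assumption 3:** The matrix $\mathbf C=[c_{i,j}]$ is row-stochastic and primitive.

**Assumption 4:** Agent $i$ corrects only the entries selected by a diagonal zero-one matrix $\boldsymbol\Upsilon_i$. That is, $\mathbf K_{i,n}=\boldsymbol\Upsilon_i\tilde{\mathbf G}_{i,n}$ for a local gain $\tilde{\mathbf G}_{i,n}$.

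In [1], the selected entries are those for which the local step meets

$$
\|\mathbf x_n-\boldsymbol\phi_{i,n}\|^2\le\gamma_i\|\mathbf x_{n-1}-\hat{\mathbf x}_{i,n-1}\|^2,\qquad \gamma_i\in(0,1). \tag{3}
$$

**Remark 1:** Conditional-mean estimation is described in [1] as the aim of each agent. It plays no part in the proof of the criterion, which is applied there to gradient and extended Kalman gains. Accordingly, the gains are not assumed optimal here.

## 2. Discrepancy Dynamics and Stability

The discrepancy is $\boldsymbol\Delta_n=\mathsf{col}\{\boldsymbol\Delta_{i,n}\}$, where $\boldsymbol\Delta_{i,n}=\hat{\mathbf x}_n-\hat{\mathbf x}_{i,n}$. Let $\mathbf A$ and $\mathbf H_i$ be the linearisations of $\mathrm f$ and $\mathrm h_i$, which may depend on time and on the data. Define the residuals $\mathbf r_{i,n}$ and $\mathbf s_{i,n}$ by

$$
\begin{aligned}
\mathrm f(\hat{\mathbf x}_n)-\mathrm f(\hat{\mathbf x}_{i,n})&=\mathbf A\boldsymbol\Delta_{i,n}+\mathbf r_{i,n},\\
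\mathrm h_i(\mathrm f(\hat{\mathbf x}_n))-\mathrm h_i(\mathrm f(\hat{\mathbf x}_{i,n}))&=\mathbf H_i\mathbf A\boldsymbol\Delta_{i,n}+\mathbf s_{i,n}.
\end{aligned}
$$

The innovation in (2a) equals $\mathbf e_{i,n+1}+\mathbf H_i\mathbf A\boldsymbol\Delta_{i,n}+\mathbf s_{i,n}$. Subtracting (2a) from (1) thus gives

$$
\hat{\mathbf x}_{n+1}-\boldsymbol\phi_{i,n+1}=(\mathbf I-\mathbf K_{i,n+1}\mathbf H_i)\mathbf A\boldsymbol\Delta_{i,n}+\mathbf u_{i,n},
$$

where $\mathbf u_{i,n}=\mathbf r_{i,n}+\mathbf G_{n+1}\mathbf e_{n+1}-\mathbf K_{i,n+1}(\mathbf e_{i,n+1}+\mathbf s_{i,n})$. Since the weights in (2b) sum to one, averaging yields the exact identity

$$
\boldsymbol\Delta_{n+1}=\mathbf M_n\boldsymbol\Delta_n+\mathbf u_n,\qquad
\mathbf M_n=\mathcal C\,\mathsf{diag}\{\mathbf I-\mathbf K_{i,n+1}\mathbf H_i\}\,\mathcal A, \tag{4}
$$

with $\mathcal C=\mathbf C\otimes\mathbf I$, $\mathcal A=\mathbf I\otimes\mathbf A$, and $\mathbf u_n=\mathcal C\,\mathsf{col}\{\mathbf u_{i,n}\}$.

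**Assumption 5:** The sequence $\mathbf u_n$ is bounded, $\|\mathbf M_n\|\le\beta$ for all $n$, and $\mathsf E\{\|\boldsymbol\Delta_1\|^2\}<\infty$.

**Remark 2:** This makes explicit the conventions of [1, SM-4 and SM-6], where the residuals and, tacitly, the gains are taken to be bounded. For instance, if each $\mathrm h_i\circ\mathrm f$ is $\ell$-Lipschitz, then

$$
\|\mathbf e_{i,n+1}\|\le \ell(\|\boldsymbol\epsilon_n\|+\|\mathbf v_n\|)+\|\mathbf w_{i,n+1}\|,
$$

so $\mathbf e_n$ is bounded by Assumptions 1 and 2. The conditions on $\mathbf u_n$ and $\mathbf M_n$ then follow from bounded residuals and uniformly bounded gains and linearisations.

With $g_m=\mathsf p\{\mathbf M_m\}$, the product criterion claims that $\boldsymbol\Delta_n$ is bounded if $\prod_{j=0}^k g_{m-j}<1$ for some $k$. The index $m$ is left unquantified in [1]. Here the hypothesis is read uniformly: for some $k$ and $\theta\in(0,1)$,

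$$
\prod_{j=0}^{k}g_{m-j}\le\theta\quad\text{for all sufficiently large }m. \tag{5}
$$

The margin cannot be dropped, since even $g_m=\|\mathbf M_m\|<1$ for all $m$ permits divergence (see SM-4). Assumptions 1–5 are in force from now on.

### 2.1 The Case of Induced Norms

**Theorem 1:** Suppose that, for some norm $\|\cdot\|_*$, integer $k\ge0$, and $\theta\in(0,1)$,

$$
\|\mathbf M_m\mathbf M_{m-1}\cdots\mathbf M_{m-k}\|_*\le\theta\quad\text{for all sufficiently large }m. \tag{6}
$$

Then $\boldsymbol\Delta_n$ is bounded. In particular, (5) is sufficient when $g_m$ is replaced by $\|\mathbf M_m\|_*$.

*Proof of Theorem 1:* Given in SM-1.

**Remark 3:** The argument is short for two reasons. Subtracting the filters before fusion removes the network-wide expansions in [1, SM-1 and SM-6], as well as the splitting of $\boldsymbol\phi_{i,n}$ into two parts. Working with the root mean square avoids cross terms, so no independence among the gains, noises, and discrepancy is needed.

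### 2.2 The Case of Spectral Radii

**Theorem 2:** Let (5) hold with $g_m=\mathsf p\{\mathbf M_m\}$. Then $\boldsymbol\Delta_n$ is bounded under any one of the following conditions.

**(a)** $\|\mathbf M_m\|^2\le g_m$ for all $m$.

**(b)** $\|\mathbf M_{m+1}-\mathbf M_m\|\le\delta$ for all sufficiently large $m$, where $\delta>0$ is a constant depending only on $\beta$, $k$, $\theta$, and the size of the matrices.

**(c)** $\mathbf A$ is a fixed matrix with $\|\mathbf A\|\le1$, and there is $\gamma\in(0,1)$ such that

$$
\|\boldsymbol\Upsilon_i(\mathbf I-\tilde{\mathbf G}_{i,n+1}\mathbf H_i)\mathbf z\|^2\le\gamma\|\boldsymbol\Upsilon_i\mathbf z\|^2\quad\text{for all }i,n,\mathbf z. \tag{7}
$$

*Proof of Theorem 2:* Given in SM-2.

**Remark 4:** The one-step estimate in [1, SM-6], applied without forcing to an arbitrary discrepancy, is exactly condition (a). Condition (b) covers constant and uniformly convergent sequences $\mathbf M_m$, whether or not that estimate holds. Condition (c) allows $\mathbf A=\mathbf I$, as in learning, and places no limit on how fast the gains change. Inequality (7) is a linearised counterpart of (3) on the selected entries.

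Some additional condition is unavoidable, and the constant one in (c) cannot be increased.

**Proposition 1:** For every $a>1$, there is a two-agent scalar linear system with $\mathbf A=a$ that satisfies Assumptions 1–5, condition (7), and condition (5) with $k=1$, but for which $\boldsymbol\Delta_n$ is unbounded. The noise variances are arbitrary, and the initial discrepancy can be arbitrarily small. Without noise, the selected entry also satisfies (3) at every step. Hence, [1, Theorem 3] is false as printed.

*Proof of Proposition 1:* Given in SM-3.

## 3. Numerical Example

Consider the noise-free system $x_{n+1}=2x_n$ with two agents. Each gives weight $1/5$ to itself and $4/5$ to the other. Agent 2 observes nothing, while agent 1 observes $x_n$ and alternates between the gains $5/8$ and $1$. With $\hat x_1=x_1$, the forcing in (4) vanishes and $\mathbf M_n$ alternates between

$$
\mathbf Q=\begin{bmatrix}0.15&1.6\\0.6&0.4\end{bmatrix}
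\qquad\text{and}\qquad
\mathbf P=\begin{bmatrix}0&1.6\\0&0.4\end{bmatrix}.
$$

Here $\mathsf p\{\mathbf P\}=0.4$, and the row sums give $\mathsf p\{\mathbf Q\}\le1.75$. Thus (5) holds with $k=1$ and $\theta=0.7$. Nevertheless,

$$
\begin{bmatrix}4\\1\end{bmatrix}
\xrightarrow{\ \mathbf Q\ }
\begin{bmatrix}2.2\\2.8\end{bmatrix}
\xrightarrow{\ \mathbf P\ }
1.12\begin{bmatrix}4\\1\end{bmatrix},
$$

so this discrepancy grows by exactly $12\%$ every two steps.

If the gain is instead held at $1$, then $\mathbf M_n=\mathbf P$ and $\|\mathbf P^2\|=0.4\sqrt{2.72}<0.66$, so Theorem 1 gives boundedness. The one-step estimate of [1] fails even in this stable case, since $\|\mathbf P\|^2=2.72>\mathsf p\{\mathbf P\}$.

## 4. Conclusion

Boundedness of the discrepancy between distributed and centralised filters follows in a few lines once the transition matrices contract over a window. A product of spectral radii does not certify such contraction in general. It does so for slowly varying systems and for non-expansive dynamics with contractive updates, whereas any expansion in the dynamics admits a two-agent counterexample.

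## Supplementary Material

### SM-1: Proof of Theorem 1

Let (6) hold for $m\ge m_0>k$, and put $d_n=(\mathsf E\{\|\boldsymbol\Delta_n\|_*^2\})^{1/2}$. Each $d_n$ is finite by (4), Assumption 5, and the equivalence of norms. Iterating (4) gives

$$
\boldsymbol\Delta_{m+1}=\mathbf M_m\cdots\mathbf M_{m-k}\boldsymbol\Delta_{m-k}+\sum_{j=0}^{k}\mathbf M_m\cdots\mathbf M_{m-j+1}\mathbf u_{m-j},
$$

where the empty product is $\mathbf I$. By Assumption 5, the $k+1$ terms of the sum have root mean squares totalling at most some $\kappa$ independent of $m$. Minkowski's inequality now yields

$$
d_{m+1}\le\theta d_{m-k}+\kappa\qquad(m\ge m_0).
$$

The number $D=\max\{d_1,\dots,d_{m_0},\kappa/(1-\theta)\}$ satisfies $\theta D+\kappa\le D$. Hence $d_n\le D$ for all $n$, by induction. The last assertion of the theorem holds because induced norms are submultiplicative. ∎

### SM-2: Proof of Theorem 2

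In each case it suffices to verify (6) for some window length and some constant below one.

**(a)** One has $\|\mathbf M_m\cdots\mathbf M_{m-k}\|^2\le\prod_{j=0}^k g_{m-j}\le\theta$ for all large $m$.

**(b)** Let the matrices be $q\times q$, and put $\alpha=\theta^{1/(k+1)}<1$. Suppose that $\|\mathbf X\|\le\beta$ and $\mathsf p\{\mathbf X\}\le\alpha$. The complex Schur form of $\mathbf X$ is a diagonal matrix of norm at most $\alpha$ plus a strictly upper triangular matrix of norm at most $\beta+1$. Any product of these two matrices with $q$ or more strictly triangular factors vanishes. Therefore, for $L\ge q$,

$$
\|\mathbf X^L\|\le\sum_{j=0}^{q-1}\binom Lj\alpha^{L-j}(\beta+1)^j.
$$

Fix $L\ge\max\{q,k+2\}$ for which the right-hand side is below $1/2$.

Consider the set $\mathbb S$ of tuples $(\mathbf X_1,\dots,\mathbf X_L)$ satisfying

$$
\max_j\|\mathbf X_j\|\le\beta,\qquad
\prod_{j=1}^{k+1}\mathsf p\{\mathbf X_j\}\le\theta,\qquad
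\|\mathbf X_1\cdots\mathbf X_L\|\ge\tfrac12 .
$$

This set is compact, because the spectral radius is continuous. By the choice of $L$, it contains no tuple whose entries are all equal. Hence there is $\delta>0$ such that $\max_{j<L}\|\mathbf X_{j+1}-\mathbf X_j\|>\delta$ throughout $\mathbb S$. If $\mathbb S$ is empty, any $\delta$ will do.

For large $m$, the tuple $(\mathbf M_m,\dots,\mathbf M_{m-L+1})$ meets the first two conditions and has increments of norm at most $\delta$. It must therefore violate the third, so $\|\mathbf M_m\cdots\mathbf M_{m-L+1}\|<1/2$.

**(c)** Being primitive and row-stochastic, $\mathbf C$ has a positive stationary vector, that is, $\pi_i>0$ and $\sum_i\pi_ic_{i,j}=\pi_j$. Set $\|\mathbf z\|_*^2=\sum_i\pi_i\|\mathbf z_i\|^2$. Then $\|\mathcal A\|_*\le1$, and convexity gives

$$
\|\mathcal C\mathbf z\|_*^2\le\sum_{i,j}\pi_ic_{i,j}\|\mathbf z_j\|^2=\|\mathbf z\|_*^2 .
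$$

Put $\boldsymbol\Upsilon=\mathsf{diag}\{\boldsymbol\Upsilon_i\}$. Let $\mathbb K$ consist of all matrices $\mathcal C\mathbf B\mathcal A$ in which $\mathbf B$ satisfies

$$
(\mathbf I-\boldsymbol\Upsilon)\mathbf B=\mathbf I-\boldsymbol\Upsilon
\qquad\text{and}\qquad
\|\boldsymbol\Upsilon\mathbf B\mathbf z\|_*^2\le\gamma\|\boldsymbol\Upsilon\mathbf z\|_*^2\quad\text{for all }\mathbf z.
$$

The set $\mathbb K$ is compact, and it contains every $\mathbf M_n$ by Assumption 4 and (7). Each such $\mathbf B$ fixes every vector in the kernel of $\boldsymbol\Upsilon$. Moreover, separating the selected and unselected entries gives

$$
\|\mathcal C\mathbf B\mathcal A\mathbf z\|_*^2\le\|\mathbf B\mathcal A\mathbf z\|_*^2\le\|\mathbf z\|_*^2-(1-\gamma)\|\boldsymbol\Upsilon\mathcal A\mathbf z\|_*^2 .
$$

Thus no member of $\mathbb K$ increases the norm. If one member preserves the norm of $\mathbf z$, then $\boldsymbol\Upsilon\mathcal A\mathbf z=\mathbf 0$, and so *all* members map $\mathbf z$ to the same vector $\mathcal C\mathcal A\mathbf z$.

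By (5), some $\mathbf Y\in\mathbb K$ has $\mathsf p\{\mathbf Y\}<1$. Choose $L$ with $\|\mathbf Y^L\|_*<1$. If a product of $L$ members of $\mathbb K$ had norm one, it would preserve the norm of some $\mathbf z\ne\mathbf 0$ at every step. Each factor could then be replaced by $\mathbf Y$ without changing the image of $\mathbf z$, giving the contradiction $\|\mathbf Y^L\mathbf z\|_*=\|\mathbf z\|_*$. Hence every such product has norm below one. By compactness of $\mathbb K^L$, the maximum of these norms is also below one. ∎

### SM-3: Proof of Proposition 1

Choose $b\in(1/a,1)$. Since $ab>1$, a sufficiently small $c\in(0,1)$ satisfies

$$
a^2c<1\qquad\text{and}\qquad\lambda:=ab(1-c)^2+a^2c^2>1 .
$$

Take $\mathrm f(x,v)=ax+v$, $\mathrm h_1(x)=x$, $\mathrm h_2(x)=0$, $\Upsilon_1=1$, $\Upsilon_2=0$, and

$$
\mathbf C=\begin{bmatrix}c&1-c\\1-c&c\end{bmatrix},\qquad
\mathbf z=\begin{bmatrix}1-c\\c\end{bmatrix}.
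$$

Let $\mathbf G_n=[1,\,0]$ and $\tilde G_{2,n}=0$. Let $\tilde G_{1,n}$ equal $1-b/a$ for even $n$ and $1$ for odd $n$. Start from $\hat x_1=x_1=0$ and $\boldsymbol\Delta_1=\tau\mathbf z$, with any $\tau>0$.

*The hypotheses hold.* Assumptions 1, 3, and 4 hold by construction. For $n\ge2$, one has $\epsilon_n=-w_{1,n}$, which gives Assumption 2. The residuals vanish, while

$$
e_{1,n+1}=a\epsilon_n+v_n+w_{1,n+1},\qquad e_{2,n+1}=w_{2,n+1}.
$$

Thus $\mathbf u_n$ is bounded and has zero mean, and Assumption 5 holds. Condition (7) holds with $\gamma=(b/a)^2$. Without noise, $|x_n-\phi_{1,n}|\le b\,|x_{n-1}-\hat x_{1,n-1}|$, which is (3) for agent 1.

For odd and even $n$, respectively, $\mathbf M_n$ equals

$$
\mathbf Q=\mathbf C\begin{bmatrix}b&0\\0&a\end{bmatrix}
\qquad\text{and}\qquad
\mathbf P=\mathbf C\begin{bmatrix}0&0\\0&a\end{bmatrix}=a\,\mathbf z\,[0,\,1].
$$

Here $\mathsf p\{\mathbf P\}=ac$. The matrix $\mathbf Q$ is non-negative with row sums at most $a$, so $\mathsf p\{\mathbf Q\}\le a$. Therefore $g_mg_{m-1}\le a^2c<1$ for every $m\ge2$, which is (5).

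*The conclusion fails.* The second entry of $\mathbf Q\mathbf z$ is $b(1-c)^2+ac^2$, so $\mathbf P\mathbf Q\mathbf z=\lambda\mathbf z$. Taking expectations in (4) gives $\mathsf E\{\boldsymbol\Delta_{2j+1}\}=\tau\lambda^j\mathbf z$. By Jensen's inequality,

$$
\mathsf E\{\|\boldsymbol\Delta_{2j+1}\|^2\}\ge\tau^2\lambda^{2j}\|\mathbf z\|^2\longrightarrow\infty. \qquad ∎
$$

### SM-4: Need for a Margin in (5)

Let $x_{n+1}=x_n+v_n$, where $v_n$ has unit variance. Let two agents observe $x_n$ without noise, with $\mathbf C$ and $\mathbf G_n$ as in SM-3, $\Upsilon_i=1$, and $\tilde G_{i,n}=2^{-n}$. Start all estimates at $x_1$.

Then $\mathbf M_n=(1-2^{-n-1})\mathbf C$, so $g_n=\|\mathbf M_n\|<1$ for every $n$. The centralised estimate is exact, and both agents have the same discrepancy, which obeys

$$
\Delta_{i,n+1}=(1-2^{-n-1})(\Delta_{i,n}+v_n).
$$

Each of $v_1,\dots,v_{n-1}$ enters $\Delta_{i,n}$ with a coefficient of at least $\prod_{j\ge2}(1-2^{-j})\ge1-\sum_{j\ge2}2^{-j}=1/2$. Hence $\mathsf E\{\Delta_{i,n}^2\}\ge(n-1)/4$, which is unbounded. ∎
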